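# Which Sequences of Inexact Matrix-Vector Products Suffice to Solve a Positive Definite System

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a control problem governed by a partial differential equation is solved through its reduced Hessian, every matrix-vector product comes from inner iterations whose tolerance must be chosen. For every prescribed sequence of normwise tolerances, we determine the smallest error that a deterministic method can guarantee. The worst case is taken over symmetric positive definite systems of all dimensions with given spectral bounds, and all other arithmetic is exact. The answer is an explicit recursion, sharp up to absolute constant factors in the error and in the lower spectral bound. The order of the tolerances matters. Suppose that the condition number is $\kappa$ and that a product with relative tolerance $\eta$ costs $\eta^{-a}$. The cheapest prescribed sequence that reduces the error fourfold then has cost of order $\kappa^{1/2}$, $\kappa^{1/2}\log^{3/2}\kappa$ or $\kappa^a$, according as $a<1/2$, $a=1/2$ or $a>1/2$. The cheapest monotone one has cost of order $\kappa^{1/2+a}$. We also show that fewer than six bits of normwise accuracy per product, on average, give the worst-case rate of conjugate gradients up to a constant.

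**1. Introduction.** Many inverse and control problems ask for a parameter that brings the solution of a partial differential equation (PDE) close to given data. Eliminating the state and the multiplier leaves a symmetric positive definite system $Ax=b$ whose matrix is the reduced Hessian. A product with this matrix requires a forward and an adjoint solve. Both are usually iterative, so the $j$th product actually computed is $(A+E_j)p_j$, and a smaller bound on $\|E_j\|$ costs more work.

Bouras and Frayssé [2] observed that Krylov methods tolerate errors which grow as the residual decreases. This was explained by Simoncini and Szyld [12] and by van den Eshof and Sleijpen [13]. For the conjugate gradient method (CG), Du, Haber, Karampataki and Szyld [6] obtained the computable rule

$$\|E_j\|\le \sigma_{\min}(A)\min\Big\{\frac12,\ \frac{\epsilon\|p_j\|}{2m\|\tilde r_j\|^2}\Big\}, \tag{1.1}$$

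where $\tilde r_j$ is the computed residual and $m$ is the number of steps. They compared fixed, tightening and relaxing tolerances on a boundary control problem for the heat equation. Rule (1.1) keeps the computed residual within $\epsilon$ of the true one. Energy norm rules of the same kind are given in [7], and nested iterations are studied in [14]. Van Dessel and Glineur [15] choose tolerances that optimize a given convergence bound of a given method.

These are sufficient conditions for particular outer iterations. They leave open how much accuracy the problem itself requires, and at which steps. For exact products the worst-case answer is classical [11]; see [4] for randomized methods. We know of no corresponding result for an arbitrary sequence of tolerances.

Theorem 3.1 gives such a result for deterministic methods and prescribed tolerances, in the worst case over all dimensions. One recursion provides, up to absolute constants, both an error bound that is attained and an error bound that no method can improve. In particular, almost all products may have errors far larger than $\sigma_{\min}(A)$, provided that the accurate ones are spread among them in the right way. For reducing the error by a fixed factor, relaxing and tightening are, up to constants, the worst ways to order a given set of tolerances.

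Our proofs draw on several earlier ideas. The outer iteration imposes one linear relation per step in place of many orthogonality relations, as in Drori and Taylor [5]. It splits a kernel into pieces of low rank as in the fast multipole method [8]. The lower bound combines the resisting oracle of [11] with exponential weights in the spirit of Combes and Thomas [3]. Calling different oracles at different frequencies is the principle of gradient sliding [10], and a binary counter serves this purpose in quantum algorithms [1]. The closest upper bound known to us is that of Kovalev and Borodich [9, Theorem 3]. It treats a fixed sum of convex functions with exact gradients, and its constants grow exponentially with the number of terms. Here the errors may change arbitrarily between products, and the constants do not depend on the number of accuracy levels.

Section 2 describes the problem, and section 3 states the criterion. Sections 4 and 5 prove the upper and lower bounds. Section 6 determines the best order and the least cost, and gives a lower bound for adaptively chosen tolerances. Section 7 returns to the control problem, and section 8 contains our conclusions.

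**2. Details of the problem.**

**2.1. The reduced Hessian.** After discretization, the problem in [6] is to minimize

$$\tfrac12\|Q\mathbf u-\mathbf d\|^2+\tfrac\gamma2\|L\mathbf m\|^2\quad\text{subject to}\quad K\mathbf u-\delta t\,G\mathbf m=c .$$

Here $K$ is the invertible matrix of the time stepping scheme, $G$ applies the control, and $Q$ extracts the observations. The optimal control solves

$$H\mathbf m=f,\qquad H=\delta t^2G^TK^{-T}Q^TQK^{-1}G+\gamma L^TL . \tag{2.1}$$

Until section 7 we consider a general symmetric positive definite system $Ax_*=b$ with a known bound $\|A\|\le\Lambda$. Norms are Euclidean, $\|x\|_A^2=(x,Ax)$, and $\log$ is the natural logarithm.

**2.2. Schedules and methods.** A *schedule* is a sequence $s=(\eta_1,\dots,\eta_N)$ of tolerances in $[0,\Lambda]$. A *method with schedule $s$* knows $b$, $s$ and the spectral bounds. At step $j$ it chooses a vector $p_j$ and receives

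$$Ap_j+g_j,\qquad \|g_j\|\le\eta_j\|p_j\| . \tag{2.2}$$

Equivalently, $g_j=E_jp_j$ with $\|E_j\|\le\eta_j$. After $N$ steps the method returns a vector $x$. Its choices are arbitrary deterministic functions of what it has received, and it has no other access to $A$.

For $0<\mu\le\Lambda$ define

$$e(s,\mu)=\inf\,\sup\frac{\|x-x_*\|_A}{\|x_*\|_A},\qquad e_0(s)=\inf\,\sup\frac{\|x-x_*\|_A^2}{\|x_*\|^2}.$$

The infima are over all methods with schedule $s$. The suprema are over all dimensions, all $b\ne0$, all errors allowed by (2.2), and all $A$ with spectrum in $[\mu,\Lambda]$ and in $(0,\Lambda]$, respectively. The quantity $e_0$ is suited to problems with no useful lower spectral bound, such as (2.1) with $\gamma=0$ and $H$ nearly singular.

**3. A computable criterion.** We attach two numbers to a schedule. For the empty schedule let $\omega=\Lambda$ and $D=\sqrt{\mu/\Lambda}$. Otherwise write $s=(s',\eta,s'')$, where $\eta$ is a smallest entry and ties are broken in any way. Put

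$$\omega(s)=\eta+\Big[(\omega(s')-\eta)^{-1/2}+(\omega(s'')-\eta)^{-1/2}\Big]^{-2}, \tag{3.1}$$

$$D(s,\mu)=\min\Big\{D(s',\mu)+D(s'',\mu),\ \sqrt{\mu/\omega(s)},\ \log(2+\mu/\eta)\Big\}, \tag{3.2}$$

with $1/0=\infty$ and $1/\infty=0$. Each formula is evaluated $N$ times in all.

**THEOREM 3.1.** *For every schedule $s$,*

$$\frac{\omega(s)}{1500}\le e_0(s)\le 6400\,\omega(s). \tag{3.3}$$

*For every schedule $s$ and every $0<\mu\le\Lambda/2$,*

$$\tfrac12\exp\big(-D(s,48\mu)\big)\le e(s,\mu)\le 2\exp\big(-D(s,10^{-7}\mu)\big). \tag{3.4}$$

*The lower bounds hold in each dimension $n\ge 2N+3$.*

Thus $\omega$ is the effective tolerance of the whole schedule, and $D$ measures the number of digits it can deliver. We have not optimized the constants. Example 4.2 gives small ones for a particular schedule.

For exact products, $\omega=\Lambda/(N+1)^2$ and $D=(N+1)\sqrt{\mu/\Lambda}$, which are the classical orders. For a fixed tolerance, $\omega=\eta+(\Lambda-\eta)/(N+1)^2$. For a strictly increasing schedule, (3.2) gives

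$$D\le (j-1)\sqrt{\mu/\Lambda}+\log(2+\mu/\eta_j)\quad\text{for every } j,$$

which limits how fast the tolerances can be relaxed. Both recursions are symmetric under reversal of the schedule. Up to the constants of the theorem, relaxing and tightening are therefore equally good when the outer method can be chosen freely.

The proofs use a variational form of (3.1). Call $0,1,\dots,N+1$ the *nodes*, identify node $j$ with product $j$, and set $\eta_0=\eta_{N+1}=0$. An *interval* is a set of nodes $W=[p,q]$ with $p<q$, and an *edge* is an interval $[j,j+1]$. The interior nodes of $W$ form a schedule, which defines $\omega(W)$ and $D(W,\mu)$. Let $\eta_W$ be its smallest tolerance, with $\eta_W=\Lambda$ for an edge. The intervals that occur in the recursion for $s$ are the *tree intervals*. Two tree intervals that share an edge are nested.

For $0\le\eta<\Lambda$, the nodes of tolerance at most $\eta$ cut $[0,N+1]$ into intervals. We call these the *blocks of level $\eta$* and denote their set by $\mathcal I_\eta$. Every block is a tree interval. Let $\delta_I>0$ be the measure of the set of levels at which $I$ is a block. Then, for every node $j$ and every interval $W$,

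$$\sum_{I\ni j}\delta_I\le2\Lambda,\qquad \sum_{I\supseteq W}\delta_I=\eta_W . \tag{3.5}$$

A *placement* is a nondecreasing assignment of real numbers $t_j$ to nodes. It gives $[p,q]$ the length $|[p,q]|=t_q-t_p$. Put

$$F_W(t)=\sum_I\delta_I|I\cap W|^3=\int_0^\Lambda\sum_{I\in\mathcal I_\eta}|I\cap W|^3\,d\eta ,$$

and write $F$ when $W=[0,N+1]$.

**LEMMA 3.2.** *The minimum of $F_W$ over the placements of $W$ with a given length $|W|$ is $\omega(W)|W|^3$. In particular, $\omega(W)>0$ and $\eta_W\le\omega(W)\le\Lambda$.*

*Proof.* For an edge this follows from (3.5). Otherwise split $W$ into $W'$ and $W''$ at an interior node of tolerance $\eta=\eta_W$. A block that shares an edge with both parts contains $W$. Hence

$$F_W=\eta|W|^3+(F_{W'}-\eta|W'|^3)+(F_{W''}-\eta|W''|^3).$$

Apply induction, and then the following consequence of Hölder's inequality:

$$\min\Big\{\sum a_i\lambda_i^3:\ \lambda_i\ge0,\ \sum\lambda_i=1\Big\}=\Big(\sum a_i^{-1/2}\Big)^{-2}\quad(a_i\ge0).\qquad\square \tag{3.6}$$

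**4. An inexact iteration.**

**4.1. The algorithm.** Fix a placement with $t_0=0$ and $t_{N+1}=1$. We distribute the kernel $(t_i-t_k)^2$, $k<i$, among the available products.

A *rectangle* is a set $R=X\times Y$ of pairs of nodes, where $X$ and $Y$ are nonempty and $\max X<\min Y$. Its *hull* is $[\min X,\max Y]$, and $h_R$ is the length of the hull. Each rectangle has three *slots*. A slot either is empty or holds a product $j$ with $\max X<j<\min Y$. Let $\eta_R$ be the largest tolerance in the three slots, an empty slot counting as $\Lambda$.

A *covering* is a finite family of rectangles in which no product fills two slots and each pair $(k,i)$ with $t_k<t_i$ lies in exactly one rectangle. Rectangles with $h_R=0$ are ignored below.

For a rectangle $X\times Y$ let $r=h_R/2$ and $c=t_{\min X}+r$. To its three slots $\nu$ attach the following functions $u_\nu$ on $Y$ and $v_\nu$ on $X$, extended by zero:

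$$u_\nu(i):\ \ \frac{(t_i-c)^2}{r},\ \ \sqrt2\,(t_i-c),\ \ r;\qquad\qquad v_\nu(k):\ \ r,\ \ \sqrt2\,(c-t_k),\ \ \frac{(c-t_k)^2}{r}.$$

Summing over all slots of the covering gives

$$\sum_\nu u_\nu(i)v_\nu(k)=\begin{cases}(t_i-t_k)^2,&k<i,\\0,&k\ge i.\end{cases} \tag{4.1}$$

Write $\eta_\nu=\eta_R$ for the slots of $R$, and define the positive semidefinite matrix

$$M=\sum_\nu\eta_\nu(u_\nu u_\nu^T+v_\nu v_\nu^T).$$

The squares of the three entries of either triple above sum to at most $4r^2=h_R^2$. Therefore $M_{ii}<\Omega$ for all $i$ whenever

$$\sum_{R:\ i\in\operatorname{hull}R}\eta_Rh_R^2<\Omega\qquad\text{for every node } i. \tag{4.2}$$

---

**Algorithm 1**

1. set $w_\nu=0$ for every slot $\nu$
2. for $j=0,1,\dots,N$ do
3. &emsp; if product $j$ fills slot $\nu$, set $p_j=\sum_{k<j}v_\nu(k)z_k$ and $w_\nu=Ap_j+g_j$
4. &emsp; solve $\displaystyle\sum_{k\le j}(\Omega-M_{j+1,k})z_k=t_{j+1}^2b-\sum_\nu u_\nu(j+1)w_\nu$ for $z_j$
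5. end do
6. $x=\sum_{j=0}^N(1-t_j)z_j$

---

Step 4 is a division by the scalar $\Omega-M_{j+1,j}$, which is positive because $M$ is positive semidefinite with diagonal less than $\Omega$. If $u_\nu(j+1)\ne0$, then slot $\nu$ is empty or its product has already been computed.

**LEMMA 4.1.** *If (4.2) holds, then for all errors allowed by (2.2), Algorithm 1 returns $x$ with $\|x-x_*\|_A^2\le\frac12\Omega\|x_*\|^2$.*

*Proof.* Put $z_{N+1}=x_*-\sum_{j\le N}z_j$, so that

$$\sum_i z_i=x_*,\qquad \sum_i t_iz_i=x_*-x .$$

Let $U_\nu=\sum_iu_\nu(i)z_i$ and $V_\nu=\sum_kv_\nu(k)z_k$. Then $\|w_\nu-AV_\nu\|\le\eta_\nu\|V_\nu\|$. This holds for empty slots too, because $\|A\|\le\Lambda$. Set

$$S=\sum_{i,k}M_{ik}(z_i,z_k)=\sum_\nu\eta_\nu\big(\|U_\nu\|^2+\|V_\nu\|^2\big).$$

Take the inner product of step 4 with $z_{j+1}$ and sum over $j$. The left side becomes

$$\sum_{k<i}(\Omega-M_{ik})(z_i,z_k)=\tfrac12\Big(\Omega\|x_*\|^2-S-\sum_i(\Omega-M_{ii})\|z_i\|^2\Big)\le\tfrac12\Omega\|x_*\|^2-\tfrac12S .$$

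By (4.1), $t_0=0$ and $b=\sum_kAz_k$, the right side becomes

$$\sum_{i,k}\frac{t_i^2+t_k^2-(t_i-t_k)^2}{2}(z_i,Az_k)-\sum_\nu(U_\nu,w_\nu-AV_\nu)\ \ge\ \Big\|\sum_it_iz_i\Big\|_A^2-\tfrac12S .$$

Comparing the two sides proves the lemma. $\square$

**EXAMPLE 4.2.** Let $\ell\ge1$ and $N=3(2^\ell-1)$. Place three consecutive products at each point $k2^{-\ell}$ of $(0,1)$. If this point is the midpoint of a dyadic interval of length $2^{m-\ell}$, give its products the tolerance $8^{-m}\Lambda$. The exponents $m$ run through $1,2,1,3,1,2,1,4,\dots$.

To each such closed dyadic interval assign the rectangle formed by its nodes to the left and to the right of the midpoint. Fill its slots with the three products at the midpoint. For two neighboring points $k2^{-\ell}$ and $(k+1)2^{-\ell}$, use a rectangle with empty slots. This is a covering.

Every point lies in at most two closed dyadic intervals of each length. The sums in (4.2) are thus at most $2\Lambda\sum_{m=0}^{\ell}8^{-m}4^{m-\ell}<4\Lambda4^{-\ell}$, and Lemma 4.1 gives

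$$\|x-x_*\|_A^2\le 2\Lambda4^{-\ell}\|x_*\|^2=\frac{18\Lambda}{(N+3)^2}\|x_*\|^2 . \tag{4.3}$$

This is the worst-case order of CG with exact products. Yet the average of $\log_2(\Lambda/\eta_j)$ is

$$\frac{1}{2^\ell-1}\sum_{m=1}^{\ell}3m\,2^{\ell-m}<6 .$$

**4.2. Arbitrary schedules.** In general, accurate products do not come in groups of three. We allocate them to rectangles by a tournament.

**LEMMA 4.3.** *Every schedule has a placement and a covering that satisfy (4.2) with $\Omega=12800\,\omega(s)$.*

*Proof.* By Lemma 3.2 and continuity, choose an auxiliary placement $0=\tau_0<\dots<\tau_{N+1}=1$ with $F(\tau)\le1.01\,\omega(s)$. Call the dyadic subintervals of $[0,1]$ *cells*. They are half open, except that the last cell of each generation contains $1$. Stop at a generation in which distinct nodes lie in cells that are neither equal nor adjacent.

*The rectangles.* For each two adjacent cells of the same generation, with children $\Delta_1,\Delta_2,\Delta_3,\Delta_4$ in order, assign the rectangle $\Delta_1\times(\Delta_3\cup\Delta_4)$ to $\Delta_2$ and the rectangle $\Delta_2\times\Delta_4$ to $\Delta_3$. Here a cell stands for its set of nodes, and empty rectangles are discarded.

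Each pair $k<i$ lies in exactly one rectangle, which belongs to the first generation where the cells of $k$ and $i$ are neither equal nor adjacent. A cell $\Delta$ receives at most one rectangle. It lies between the two sides of that rectangle, and $h_R(\tau)\le4|\Delta|$.

*The slots.* Give each cell of the last generation six tokens: the product it contains, if any, and blanks of tolerance $\Lambda$. Moving upward, each cell passes three tokens of smallest tolerance to its parent and keeps the other three. The kept tokens fill the slots of its rectangle, with blanks as empty slots. No product is used twice. By induction, the tokens passed on by a cell are three most accurate ones among all that originate in it.

Let $\eta_\Delta$ be the largest tolerance kept by $\Delta$, and suppose that $\eta_\Delta>\eta$. Then one half of $\Delta$ contains at most two products of tolerance at most $\eta$. These cut that half into at most three pieces, each within a single block of level $\eta$. The cubes of their lengths sum to at least $|\Delta|^3/72$.

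The maximal cells with $\eta_\Delta>\eta$ are disjoint. Also, the cubes of the lengths of a cell $\Delta$ and all its descendants sum to at most $\frac43|\Delta|^3$. Therefore

$$\sum_{\eta_\Delta>\eta}|\Delta|^3\le96\sum_{I\in\mathcal I_\eta}|I|^3 .$$

Integrating over $\eta$, we find that $\Phi(t)=\sum_R\eta_Rh_R(t)^3$ satisfies

$$\Phi(\tau)\le64\cdot96\,F(\tau)<6400\,\omega(s).$$

*The placement.* Keep the rectangles and slots, which form a covering for every placement. Let $t$ minimize $\Phi$ subject to $t_0=0$ and $t_{N+1}=1$. Regard $\Phi$ as a homogeneous cubic in the edge lengths, which range over a simplex. Its partial derivatives agree on all edges of positive length. By Euler's identity, each such edge $E$ satisfies

$$\sum_{R:\ E\subseteq\operatorname{hull}R}\eta_Rh_R^2=\Phi(t).$$

A hull of positive length that contains node $i$ also contains the nearest edge of positive length on the left or on the right of $i$. The sums in (4.2) are therefore at most $2\Phi(t)\le 2\Phi(\tau)<12800\,\omega(s)$. $\square$

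Lemmas 4.1 and 4.3 prove the upper bound in (3.3).

**4.3. Linear convergence.** Now let the spectrum of $A$ lie in $[\mu,\Lambda]$. Relative errors are measured in the $A$-norm. Since $\|x_*\|^2\le\|x_*\|_A^2/\mu$, we have shown that

$$e(s,\mu)^2\le6400\,\omega(s)/\mu . \tag{4.4}$$

We combine this with iterative refinement. Let $x'$ have relative error at most $\epsilon'$, and form $r=b-(Ax'+g)$ with a product of tolerance $\eta$. Let $x''$ approximate $A^{-1}r$ with relative error at most $\epsilon''$. We have $\|A^{-1}g\|_A\le(\eta/\mu)\|x'\|_A$ and

$$x_*-x'-x''=(A^{-1}r-x'')+A^{-1}g .$$

Hence $x'+x''$ has relative error at most

$$\epsilon'\epsilon''+(1+\epsilon')(1+\epsilon'')\,\eta/\mu . \tag{4.5}$$

**LEMMA 4.4.** *For each $\hat\mu>0$ there is a placement of total length $D(s,\hat\mu)$ in which every edge has length at most $\sqrt{\hat\mu/\Lambda}$ and every interval $W$ satisfies*

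$$\omega(W)|W|^2\le7\hat\mu . \tag{4.6}$$

*If $W$ has an interior node, then also*

$$e^{|W|}\le2+\hat\mu/\eta_W . \tag{4.7}$$

*Proof.* Starting from the whole interval, divide the length of each tree interval between its two parts in proportion to their values of $D$. By (3.2), every tree interval $C$ then has $|C|\le D(C,\hat\mu)$, and so $\omega(C)|C|^2\le\hat\mu$. This gives the bound for edges. If $W$ has an interior node, the smallest tree interval containing $W$ is split at an interior node of $W$. That node has tolerance $\eta_W$, and (4.7) follows.

For (4.6), assume $|W|>0$ and divide $W$ into the maximal tree intervals $C$ that it contains. Within each $C$, move the interior nodes so as to minimize $F_C$. We estimate $F_W$ for this auxiliary placement. The blocks contained in $W$ contribute at most

$$\sum_C\omega(C)|C|^3\le\hat\mu|W| .$$

At each level $\eta$, at most two other blocks $I$ share an edge with $W$. For these, $I\cap W$ is a union of intervals $C$, so its length has not changed. Since $\omega(I)\ge\eta$, that length is at most $\min\{|W|,\sqrt{\hat\mu/\eta}\}$. Their contribution is at most

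$$2\int_0^\infty\min\{|W|,\sqrt{\hat\mu/\eta}\}^3\,d\eta=6\hat\mu|W| .$$

Lemma 3.2 now gives (4.6). $\square$

*Proof of the upper bound in (3.4).* Use Lemma 4.4 with $\hat\mu=10^{-7}\mu$. Edges have length less than $10^{-3}$. We claim that if $|W|\ge\frac12$, then the interior products of $W$ suffice for relative error $\frac12e^{-|W|}$. The proof is by induction on the number of edges.

If $\frac12\le|W|\le2$, then (4.4) and (4.6) bound the squared error by $0.00448/|W|^2\le\frac14e^{-2|W|}$.

If $|W|>2$, remove from each end the shortest interval of length at least $\frac12$. The remainder $W_0$ has $|W_0|\ge|W|-1.01>0.99$. Let $q$ be its most accurate interior node. By (4.7),

$$\eta_q\le4\hat\mu e^{-|W_0|}\le11\hat\mu e^{-|W|}.$$

Split $W$ at $q$. Both parts have length at least $\frac12$. Use the first to compute $x'$, product $q$ to form the residual, and the second to compute $x''$. By (4.5), the relative error is at most $(\frac14+25\cdot10^{-7})e^{-|W|}$. This proves the claim.

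Apply the claim to the whole interval if $D(s,\hat\mu)\ge\frac12$. Otherwise return $x=0$, whose relative error is $1\le2e^{-D(s,\hat\mu)}$. $\square$

**5. Lower bounds.** We need a matrix that passes a large part of the solution from node $0$ to node $N+1$, while the entries that cross node $j$ are too small for product $j$ to detect. We obtain it from the multipliers of a convex program.

**LEMMA 5.1.** *For every schedule $s$ and every $\mu>0$ there is a positive semidefinite matrix $T$, indexed by the nodes, with these properties:*

1. *$\|T\|\le\Lambda/2$.*
2. *For $1\le j\le N$, the submatrix $(T_{ik})_{i>j,\,k<j}$ has norm at most $\eta_j$.*
3. *The solution of $(\mu\,\mathrm{Id}+T)y=(1,0,\dots,0)^T$ satisfies $\mu y_{N+1}\ge\frac12e^{-D(s,48\mu)}$.*

*Proof.* Introduce a real variable $\theta_j$ for each node and $c_I$ for each block, and put

$$\sigma_j=\mu-\frac18\sum_{I\ni j}\delta_I\big(\cosh(\theta_j-c_I)-1\big),\qquad \psi_j=\frac18\sum_{I\ni j}\delta_I\sinh(\theta_j-c_I).$$

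Maximize the concave function

$$\theta_{N+1}-\theta_0+\log\sigma_0+\log\sigma_{N+1}\quad\text{subject to}\quad\sigma_j\ge0\ \text{ for all } j .$$

The problem is invariant under a common shift of the variables. Every edge lies in a block, so the feasible set is compact once $\theta_0$ is fixed. At the origin all $\sigma_j=\mu>0$. Thus a maximizer exists, it has $\sigma_0,\sigma_{N+1}>0$, and Slater's condition holds.

Let $\pi_1,\dots,\pi_N\ge0$ be the multipliers, and set $\pi_0=1/\sigma_0$ and $\pi_{N+1}=1/\sigma_{N+1}$. The optimality conditions are

$$\pi_j\sigma_j=\pi_j\psi_j=0\quad(1\le j\le N),\qquad \psi_0=-\sigma_0,\qquad \psi_{N+1}=\sigma_{N+1}, \tag{5.1}$$

$$\sum_{j\in I}\pi_j\sinh(\theta_j-c_I)=0\quad\text{for every block } I. \tag{5.2}$$

*The matrix.* Let $\xi_j=\sqrt{\pi_j}\,e^{-\theta_j/2}$. By (5.2), the vectors $(\xi_j)_{j\in I}$ and $(e^{\theta_j-c_I}\xi_j)_{j\in I}$ have equal norms. Let $P_I$ be a Householder reflection, or the identity, that maps the first to the second. Set

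$$T=\sum_I\frac{\delta_I}{8}(\mathrm{Id}-P_I),$$

where each term is extended by zero outside $I$. Each term is positive semidefinite with norm at most $\delta_I/4$, so (3.5) gives property 1. Only blocks containing $[j-1,j+1]$ contribute to the submatrix in property 2, so (3.5) gives that property as well.

The $j$th component of $(\mu\,\mathrm{Id}+T)\xi$ is $(\sigma_j-\psi_j)\xi_j$. By (5.1) it equals $2\sigma_0\xi_0$ for $j=0$ and vanishes otherwise. For $W=[p,q]$ write $d_W=(\theta_q-\theta_p)/2$. Since $\sigma_j\le\mu$,

$$y_{N+1}=\frac{\xi_{N+1}}{2\sigma_0\xi_0}=\frac{\exp(-d_{[0,N+1]})}{2\sqrt{\sigma_0\sigma_{N+1}}}\ge\frac{\exp(-d_{[0,N+1]})}{2\mu}.$$

*Comparison with the recursion.* It remains to prove that $d_W\le D(W,48\mu)$ for tree intervals. The quantity $d_W$ is additive when $W$ is split. By induction in (3.2), it suffices to show that whenever $d_W>0$,

$$e^{d_W}\le2+16\mu/\eta_W\qquad\text{and}\qquad\omega(W)\,d_W^2\le48\mu . \tag{5.3}$$

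For every real $c$ we have $\cosh(\theta_p-c)+\cosh(\theta_q-c)\ge2\cosh d_W$. Add the constraints at $p$ and $q$, and retain only the blocks containing $W$. By (3.5),

$$\eta_W(2\cosh d_W-2)\le16\mu ,$$

which gives the first inequality.

For the second, place the nodes of $W$ at

$$t_j=\min\Big\{\theta_q,\ \max_{p\le i\le j}\theta_i\Big\}.$$

Then $|W|=2d_W$, and $[t_j,t_{j+1}]\subseteq[\theta_j,\theta_{j+1}]$ whenever $t_j<t_{j+1}$. Since $\cosh\zeta-1\ge\zeta^2/2$, the constraints show that the convex function

$$\zeta\mapsto\sum_{I\supseteq[j,j+1]}\delta_I(\zeta-c_I)^2$$

is at most $16\mu$ at $\theta_j$ and at $\theta_{j+1}$, and hence between them. Integrate it over $[t_j,t_{j+1}]$ and sum over the edges of $W$. The integral of $(\zeta-c)^2$ over an interval of length $h$ is at least $h^3/12$. Therefore

$$\omega(W)|W|^3\le F_W(t)\le192\mu|W| ,$$

which is the second inequality in (5.3). $\square$

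*Proof of the lower bounds in Theorem 3.1.* Let $\mu\le\Lambda/2$ and $n\ge2N+3$, and fix a method. We choose orthonormal vectors $a_0,\dots,a_{N+1}$ while it runs. Start with $b=a_0$. When $p_j$ is requested, choose $a_j$ orthogonal to $a_0,\dots,a_{j-1}$ and to $p_1,\dots,p_j$, and return

$$\mu p_j+\sum_{i\le j}\ \sum_{k<j}T_{ik}(a_k,p_j)\,a_i .$$

At the end choose $a_{N+1}$ orthogonal to all earlier $a_i$, all $p_j$, and the output $x$. Put

$$A=\mu\,\mathrm{Id}+\sum_{i,k}T_{ik}a_ia_k^T .$$

Its spectrum lies in $[\mu,\Lambda]$. Since $(a_k,p_j)=0$ for $k\ge j$, property 2 shows that every answer satisfies (2.2). We have $(a_{N+1},x_*-x)=y_{N+1}$, and so

$$\|x-x_*\|_A\ge\sqrt\mu\,y_{N+1},\qquad\|x_*\|_A\le\mu^{-1/2},\qquad\|x_*\|\le\mu^{-1}. \tag{5.4}$$

Property 3 gives the lower bound in (3.4).

For (3.3) take $\mu=\omega(s)/48$, so that $D(s,48\mu)\le1$. Then

$$\frac{\|x-x_*\|_A^2}{\|x_*\|^2}\ge\frac{\mu}{4e^2}>\frac{\omega(s)}{1500}.\qquad\square$$

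**6. Varying the accuracy.** By (4.4), (3.2) and (3.4), for $\mu\le\Lambda/2$ we have

$$\omega(s)\le\frac{\mu}{102400}\quad\Longrightarrow\quad e(s,\mu)\le\frac14\quad\Longrightarrow\quad\omega(s)\le100\mu . \tag{6.1}$$

Thus, up to constants, $\omega$ alone decides whether a schedule can reduce the error fourfold.

**6.1. The best and the worst order.** Let tolerances $\eta_{(1)}\le\dots\le\eta_{(N)}$ be given, and let $N(\eta)$ count those that are at most $\eta$. Define

$$\underline\omega=\int_0^\Lambda\frac{d\eta}{(1+N(\eta))^2},\qquad\overline\omega=\min_{\eta\ge0}\Big\{\eta+\frac{\Lambda}{(1+N(\eta))^2}\Big\}.$$

The *bisection order* puts $\eta_{(k)}$ at the $k$th point of the sequence $\frac12,\frac14,\frac34,\frac18,\frac38,\frac58,\frac78,\dots$ and then reads the tolerances from left to right.

**COROLLARY 6.1.** *Every order satisfies $\underline\omega\le\omega\le\overline\omega$. The bisection order has $\omega\le4\underline\omega$. Both monotone orders have $\omega\ge\overline\omega/8$.*

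*Proof.* Use Lemma 3.2 with total length one. There are $1+N(\eta)$ blocks of level $\eta$, so (3.6) gives $\omega\ge\underline\omega$. Spacing the nodes of tolerance at most $\eta$ equally gives $\omega\le\eta+\Lambda(1+N(\eta))^{-2}$. In the bisection placement, the blocks of level $\eta$ have length at most $2/(1+N(\eta))$, which gives $\omega\le4\underline\omega$.

For a monotone order take $\eta=4\omega$. If $\eta\ge\Lambda$, then $\overline\omega\le\Lambda\le4\omega$. Otherwise $\mathcal I_\eta$ consists of one interval $I$ and $N(\eta)$ edges $E$. Blocks of lower level are unions of these, and the edges remain blocks at all higher levels. Hence

$$F\ge\eta|I|^3+\Lambda\sum_E|E|^3 .$$

By (3.6), $\omega^{-1/2}\le\eta^{-1/2}+N(\eta)\Lambda^{-1/2}$, that is,

$$N(4\omega)\ge\tfrac12\sqrt{\Lambda/\omega}. \tag{6.2}$$

It follows that $\overline\omega\le8\omega$. $\square$

**6.2. The least cost.** A logarithmic cost per product models a linearly convergent inner iteration. A power of $1/\eta$ models, for instance, a discretization refined to meet the tolerance.

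**COROLLARY 6.2.** *As $\kappa=\Lambda/\mu\to\infty$, the least total cost of a prescribed schedule with $e(s,\mu)\le\frac14$ has the order shown below. The constants depend only on $a$.*

| cost of one product | all schedules | monotone schedules |
|---|---|---|
| $1+\log(\Lambda/\eta)$ | $\kappa^{1/2}$ | $\kappa^{1/2}\log\kappa$ |
| $(\Lambda/\eta)^a,\ 0<a<\frac12$ | $\kappa^{1/2}$ | $\kappa^{1/2+a}$ |
| $(\Lambda/\eta)^{1/2}$ | $\kappa^{1/2}\log^{3/2}\kappa$ | $\kappa$ |
| $(\Lambda/\eta)^a,\ a>\frac12$ | $\kappa^{a}$ | $\kappa^{1/2+a}$ |

*Proof.* By (6.1) and (6.2), for large $\kappa$ a monotone schedule needs at least $\sqrt\kappa/20$ products of tolerance at most $400\mu$. A constant schedule with tolerance a small multiple of $\mu$ attains the same order of cost. This gives the last column.

For general schedules, note that

$$\underline\omega=\frac{\Lambda}{(N+1)^2}+\sum_{k=1}^N\eta_{(k)}\big(k^{-2}-(k+1)^{-2}\big),$$

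and that the coefficient of $\eta_{(k)}$ lies between $\frac34k^{-3}$ and $2k^{-3}$. By (6.1) it is necessary that $N+1\ge\sqrt\kappa/10$ and $\sum\eta_{(k)}k^{-3}\le134\mu$. With $S_N=\sum_{k\le N}k^{-3a/(1+a)}$, Hölder's inequality gives

$$S_N^{1+a}\le\Big(\sum_k\eta_{(k)}k^{-3}\Big)^a\sum_k\eta_{(k)}^{-a}.$$

The cost is therefore at least $(\kappa/134)^aS_N^{1+a}$.

Conversely, take $w=\mu/(12\cdot102400)$, $N=\lceil\sqrt{\Lambda/w}\,\rceil$, and

$$\eta_{(k)}=\min\{\Lambda,\ wk^{3/(1+a)}/S_N\}.$$

Then $\underline\omega\le3w$, so the bisection order has $\omega\le12w$, which suffices by (6.1). Its cost is at most $N+(\Lambda/w)^aS_N^{1+a}$. Estimating $S_N$ for $N$ of order $\sqrt\kappa$ gives the three power cases.

The logarithmic cost lies between $1$ and a constant times $(\Lambda/\eta)^{1/4}$, which gives the first row. $\square$

**6.3. Adaptive tolerances.** Practical rules choose tolerances during the run, and Theorem 3.1 does not cover them. The next result shows that adaptivity does not remove the disadvantage of monotone rules.

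**PROPOSITION 6.3.** *Suppose that a deterministic method chooses its tolerances and its stopping time adaptively and uses at most $N$ products. Suppose that it guarantees relative error at most $\frac14$ for spectra in $[\mu,\Lambda]$ in some dimension $n\ge2N+3$. Let $9\mu\le\eta\le\Lambda$. Then in some execution*

$$\frac{m}{\sqrt\Lambda}+\frac{2r+1}{\sqrt\eta}>\frac1{24\sqrt\mu},$$

*where $m$ is the number of products of tolerance at most $\eta$, and $r$ is the number of maximal runs of consecutive products of larger tolerance.*

*Proof.* Call each of these $m$ products and each of these $r$ runs a *stage*, and let $q=m+r$. Put $\alpha=3/\sqrt\Lambda$ and $\beta=3/\sqrt\eta$, so that $\alpha\le\beta\le\mu^{-1/2}$. We build

$$A=\mu\,\mathrm{Id}+\sum_{j=1}^{q+1}\rho_j^{-1}f_jf_j^T,\qquad f_j=\frac{a_{j-1}}{\sqrt{w_{j-1}}}-\frac{a_j}{\sqrt{w_j}},$$

with orthonormal $a_j$, starting from $b=a_0$ and $w_0=\mu^{-1/2}$.

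At the first request of stage $j$, choose $a_j$ orthogonal to the earlier $a_i$ and to all requests so far. Set $w_j=\rho_j=\beta$ if this stage or the preceding one is a run, and $w_j=\rho_j=\alpha$ otherwise. Answer the requests of the stage using only the first $j$ terms of the sum. At the end choose $a_{q+1}$ in the same way, orthogonal also to the output, and set $w_{q+1}=\mu^{-1/2}$ and $\rho_{q+1}=\beta$.

The answers to the $m$ accurate products are exact. During a run at stage $j$, only term $j+1$ causes an error, and its norm is at most $2/\beta^2\le\eta$. Also $\|A\|\le\mu+4/\alpha^2\le\Lambda$. The execution is therefore admissible.

Write $(a_j,x_*)=\sqrt{w_0w_j}\,\phi_j$. The $\phi_j$ are nonnegative, since $A$ is an M-matrix on the span of the $a_j$. Summing the equations of $Ax_*=b$ with weights $\sqrt{w_j}$ gives

$$\mu\sum_iw_i\phi_i=1,\qquad \frac{\phi_{j-1}-\phi_j}{\rho_j}=\mu\sum_{i\ge j}w_i\phi_i\in[0,1].$$

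Both $\sum_j\rho_j$ and $\sum_{j=1}^qw_j$ are at most $\Sigma=m\alpha+(2r+1)\beta$. As in (5.4), the relative error is at least

$$\sqrt\mu\,\phi_{q+1}\ge\sqrt\mu\,(\phi_0-\Sigma)\ge\frac1{2+\sqrt\mu\,\Sigma}-\sqrt\mu\,\Sigma .$$

This exceeds $\frac14$ if $\sqrt\mu\,\Sigma\le\frac18$. Hence $\sqrt\mu\,\Sigma>\frac18$, which is the assertion. $\square$

If the tolerances are monotone in every execution, then $r\le1$. For $\kappa\ge144^2$ take $\eta=144^2\mu$. Such a method needs, in the worst case, more than $\sqrt\kappa/48$ products of tolerance at most $144^2\mu$.

**7. Application to the control problem.** We return to (2.1), with $f$ given and the spectrum of $H$ in a known interval $[\mu,\Lambda]$, $\mu>0$. By a *cycle* we mean any inner procedure, linear or not, that at least halves the residual norm of a system with matrix $K$ or $K^T$.

To multiply $H$ by $p$, apply $m$ cycles from zero to $K\hat u=Gp$, and then $m$ cycles from zero to $K^T\hat w=Q^TQ\hat u$. Let $r_1=K\hat u-Gp$ and $r_2=K^T\hat w-Q^TQ\hat u$. As in [6, section 5], the vector $\delta t^2G^T\hat w+\gamma L^TLp$ differs from $Hp$ by

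$$g=\delta t^2G^TK^{-T}\big(r_2+Q^TQK^{-1}r_1\big).$$

Since $\|\hat u\|\le2\|K^{-1}\|\|G\|\|p\|$, we obtain

$$\|g\|\le3\cdot2^{-m}\Gamma\|p\|,\qquad\Gamma=\big(\delta t\,\|G\|\,\|K^{-1}\|\,\|Q\|\big)^2 .$$

The tolerance $2^{-i}\Lambda$ is thus met by $m_0+i$ cycles on each equation, where $m_0=\max\{0,\lceil\log_2(3\Gamma/\Lambda)\rceil\}$.

**COROLLARY 7.1.** *Under these assumptions, for $0<\epsilon<1$, system (2.1) can be solved to relative error $\epsilon$ in the $H$-norm by $\lceil\log_4(2/\epsilon)\rceil$ runs of Algorithm 1, with one product of tolerance $\epsilon\mu/8$ between consecutive runs. Each run uses fewer than $34\sqrt{\Lambda/\mu}$ products. These take, on average, fewer than $m_0+6$ cycles on each of the forward and adjoint equations.*

*Proof.* Use Example 4.2 with the least $\ell$ such that $4^\ell\ge32\Lambda/\mu$. Then $N<34\sqrt{\Lambda/\mu}$, and (4.3) gives relative error at most $\frac14$. By (4.5), each refinement changes an error bound $\epsilon'\le1$ into $\epsilon'/4+5\epsilon/16$. After $k$ runs the error is at most $4^{-k}+5\epsilon/12$. $\square$

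For $L=\mathrm{Id}$ and $\gamma>0$ one may take $\mu=\gamma$ and $\Lambda=\Gamma+\gamma$, which gives $m_0\le2$. The average within each run is then below eight cycles per equation, for all $\gamma$ and $\epsilon$. By comparison, rule (1.1) requires the error in every product to be at most $\sigma_{\min}(H)/2$.

**8. Conclusions.** For deterministic methods and prescribed normwise tolerances, the recursions (3.1) and (3.2) determine the optimal worst-case error up to the absolute constants of Theorem 3.1. In each cost model considered, the optimal order of cost is attained by tolerances that oscillate on all scales and by no monotone schedule.

The results concern the worst case over a spectral interval, so they do not describe the superlinear convergence of CG on favorable spectra. We have not analyzed rounding errors outside the products or tested the algorithm numerically. For adaptive tolerances we have proved only Proposition 6.3, and we do not know whether adaptivity can reduce the factor $\log^{3/2}\kappa$ in Corollary 6.2.
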